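\documentclass[11pt,a4paper]{article}
\usepackage[margin=29mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\sech}{\operatorname{sech}}
\title{Sharp Conditions for a Discrete Regulatory Switch\\with Hidden Network Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A regulator who sets a corrective charge and buys Gaussian information about a hidden network equilibrium may change policy abruptly. \citet{jaag2026} gives a sufficient condition for such a switch in a two-population economy where producers respond only weakly, or not at all, to anticipated policy. We study his policy problem at every admissible strength of anticipation, keeping his assumption that the monitoring threshold is feasible. One closed-form inequality is always sufficient for a discrete switch. When the normalized convexity of monitoring costs is at most $1+2/\sqrt3$, it is also necessary, and optimal policy jumps at most once as household risk varies. Anticipation can destroy the switch and then restore it, but cannot do so if the benchmark condition holds with a factor $3\sqrt3/4$ to spare. The network weight at which the switch occurs is globally unique when anticipation is below an explicit bound. Without anticipation we classify the jumps for all cost parameters: the benchmark condition is necessary when normalized convexity is at most $1+\sqrt{7/3}$, and above that value two further kinds of jump occur. None of these bounds can be improved. If a policy supports two positive amplitudes, the regulator selects between them; the closed-form test is unchanged when such policies are excluded.
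\end{abstract}

\section{Introduction}

A regulator who cannot see which of two mirror-image equilibria an economy has reached can respond in two ways. It can tax differences in activity until they hardly matter, or it can tolerate them and pay to learn their direction. \citet{jaag2026} models this choice in a network game whose equilibria impose uninsured risk on households. His central finding is that the best policy need not move gradually from one response to the other.

That finding, Theorem~3 of his paper, rests on three sufficient inequalities for a benchmark in which producers gain nothing from anticipating the regulator's later intervention. A continuity argument extends it to an unspecified small range of the anticipation parameter $\mu$. It is left open whether the inequalities are necessary, whether other jumps occur, and what happens when anticipation is strong.

We address these questions under the first of his inequalities, which says that monitoring can be worthwhile at some feasible amplitude. There are three main results. First, for every admissible $\mu$, a closed-form inequality guarantees a discrete switch. Under an explicit bound on the convexity of monitoring costs it is necessary as well, and the switch is then the only discontinuity of optimal policy in the risk cost (Theorem~\ref{thm:main}). Second, a discrete switch is the only change of monitoring regime over the whole range of network weights that allow specialization, provided $\mu\le\alpha+1$, where $\alpha$ measures strategic substitution (Theorem~\ref{thm:network}). Third, for $\mu=0$ we classify the jumps with no restriction on the convexity of costs (Theorem~\ref{thm:benchmark}). Each bound is shown to be the best possible.

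The difficulty is to pass from curvature at one point to the global shape of welfare. We do so by controlling the third derivative of the optimized information surplus, both where the charge is positive and where it is zero. The necessary estimates follow from a Stieltjes representation for the accuracy of a Gaussian signal about a binary state. Sections~\ref{sec:lit} and~\ref{sec:model} review earlier work and the model, and Sections~\ref{sec:main} and~\ref{sec:bench} state the results. All proofs are in the appendices.

\section{Related Literature}\label{sec:lit}

The closest work is \citet{jaag2026}, and we know of no later treatment of his problem. The model, the reduced welfare function, the benchmark entry threshold, and the idea of detecting a jump from the curvature at that threshold are his. The model draws on the analysis of network equilibria by \citet{bramoulle2014} and of network interventions by \citet{galeotti2020}. \citet{lukyanov2026} obtain a jump in an optimal government program in a different model of adoption.

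Lumpy demand for information is a classical theme. \citet{radner1984} and \citet{chade2002} study the nonconcavity caused by a zero marginal value of the first unit of information. \citet{keppo2008} determine the global shape of the value of Gaussian information with two states and two actions. Here the value of precision is concave at fixed stakes, and nonconcavity arises because the regulator also chooses the stakes. Our monotonicity step is the usual revealed-preference argument \citep{milgrom1994}.

Signal accuracy in this model equals one minus the minimum mean-square error of the binary Gaussian channel \citep{guo2005,guo2011}. We claim no novelty for its elementary Laplace representation. To that representation we apply the theorem of \citet{bondesson1979,bondesson1992} on generalized gamma convolutions.

\section{Network Economy and the Regulatory Problem}\label{sec:model}

\subsection{Activity, risk, and monitoring}

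There are two equal populations of producers, labeled $s_i=\pm1$. Each producer places interaction weight $q$ on the other population and $1-q$ on its own. Given a charge $r\ge0$ and a later public service $t$, the part of its payoff that depends on its activity $x_i$ is
\[
-\tfrac12x_i^2-\alpha x_i\!\int\! w_{ij}x_j\,dj
-\tfrac1{32}\!\int\! w_{ij}(x_i-x_j)^4dj
-\tfrac r4\!\int\! w_{ij}(x_i-x_j)^2dj+\omega s_ix_it .
\]
In equilibrium the populations choose $d$ and $-d$, where $d=\pm\sqrt a$ and the sign is a fair sunspot hidden from the regulator. Households bear the risk cost $\eta a$, with $\eta>0$. The regulator pays $\kappa r^2/2$ to administer the charge and $C(\tau)=c_1\tau+c_2\tau^2/2$ to observe $d$ with Gaussian noise of precision $\tau$. It then chooses $t$ to maximize the expectation of $\beta dt-\chi t^2/2$, where $\beta\ge2\omega\ge0$.

Put $B=\beta^2/(2\chi)$ and $\mu=\omega\beta/\chi$. The admissible range of anticipation is therefore $0\le\mu\le B$. We assume throughout that $\alpha>1$, that $\kappa,B,c_1,c_2>0$, and that $q_E<q\le1$, where $q_E=(\alpha+1)/(2\alpha)$. Write
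\[
E=E(q)=2\alpha-\frac{\alpha+1}q,\qquad D=2q+\kappa,\qquad \lambda=\frac\mu q,
\]
and let $f(v)=\E\tanh^2(v+\sqrt vN)$ with $N$ standard normal.

\subsection{Feasible policies and welfare}

\citet[Section~4]{jaag2026} shows that amplitude $a$ and precision $\tau$ are supported by the charge $r=E-a+\lambda f(a\tau)$, and that welfare equals
\begin{equation}\label{eq:F}
\calF(a,\tau)=(2qE+1-\eta)a-qa^2-\tfrac\kappa2r^2+Baf(a\tau)-C(\tau).
\end{equation}
Our results concern the maximization of \eqref{eq:F} on
\[
Z=\{(a,\tau):a\ge0,\ \tau\ge0,\ r\ge0\}.
\]
An \emph{optimum} is a global maximizer, and it \emph{monitors} if $\tau>0$. If some $(r,\tau)$ supports two positive amplitudes, this formulation lets the regulator choose between them. Section~\ref{sec:selection} examines that convention.

\subsection{The monitoring threshold under anticipation}

We use the accuracy $y=f(a\tau)$ as the choice variable in place of $\tau$. Let $g=f^{-1}$ and
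\[
b=B+\kappa\lambda,\qquad h=\kappa\lambda E,\qquad k=\kappa\lambda^2,\qquad \theta=DE+1-\eta .
\]
Expanding $r^2$ gives, for $a>0$,
\begin{equation}\label{eq:I}
\begin{gathered}
\calF=-\tfrac\kappa2E^2+\theta a-\tfrac D2a^2+I(a,y),\\
I(a,y)=(ba-h)y-\tfrac k2y^2-C\bigl(g(y)/a\bigr).
\end{gathered}
\end{equation}
The \emph{information surplus} is
\[
\Psi(a)=\max\{I(a,y):0\le y<1,\ \lambda y\ge a-E\},\qquad\Psi(0)=0.
\]
It is defined on the set $\mathcal A$ of feasible amplitudes, which is $[0,E]$ if $\mu=0$ and $[0,E+\lambda)$ otherwise.

The maintained assumption of \citet{jaag2026} that we keep is
\begin{equation}\label{eq:entry}
a_0:=\sqrt{c_1/B}<E .
\end{equation}
If it fails and $\mu=0$, no optimum monitors. Under \eqref{eq:entry}, the first unit of accuracy pays for itself exactly when $a>a_\mu$, where $a_\mu\in[a_0,E)$ is the positive root of $ba^2-ha=c_1$. Define
\begin{equation}\label{eq:Lambda}
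\Lambda_\mu=\frac{(ba_\mu+c_1/a_\mu)^2}{2c_1a_\mu+c_2+ka_\mu^2}.
\end{equation}
Appendix~\ref{app:curv} shows that $\Lambda_\mu=\Psi''(a_\mu+)$. The three hypotheses of Jaag's Theorem~3 are \eqref{eq:entry}, $\Lambda_0>D$, and $DE+1>Da_0$. The last one follows from the first.

\section{Optimal Monitoring at Any Level of Anticipation}\label{sec:main}

\subsection{An exact condition for the switch}

Theorem~\ref{thm:main} provides a risk cost $\eta^*$ that separates monitoring from no monitoring. We call the switch \emph{discrete} if some optimum at $\eta^*$ monitors. In that case both regimes are optimal at $\eta^*$, and amplitude and precision jump there. Otherwise the switch is \emph{continuous}, and $(a_\mu,0)$ is the only optimum at $\eta^*$.

\begin{theorem}[The policy switch for all admissible anticipation]\label{thm:main}
Assume \eqref{eq:entry} and let $0\le\mu\le B$. There is a unique $\eta^*=\eta^*(q,\mu)>1$ such that every optimum monitors when $\eta<\eta^*$ and none does when $\eta>\eta^*$.
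\begin{enumerate}
\item[(i)] The switch is discrete if and only if $\Psi(a)\ge\frac D2(a-a_\mu)^2$ for some feasible $a>a_\mu$. This holds whenever $\Lambda_\mu>D$.
\item[(ii)] Suppose that
\begin{equation}\label{eq:cost}
c_2\le\Bigl(1+\frac2{\sqrt3}\Bigr)c_1a_\mu .
\end{equation}
Then the switch is discrete if and only if $\Lambda_\mu>D$. If $\Lambda_\mu>D$, there are exactly two optima at $\eta^*$, with amplitudes $a_L<a_\mu<a_H$, and exactly one at every other $\eta$. If $\Lambda_\mu\le D$, the optimum is unique for all $\eta$ and is continuous in $\eta$.
\item[(iii)] If the constant in \eqref{eq:cost} is replaced by any larger one, the equivalence in (ii) fails for some admissible primitives.
\end{enumerate}
\end{theorem}

Part (i) compares the surplus with a parabola over all feasible amplitudes. The main content is part (ii), which reduces that comparison to one closed-form inequality and excludes all other jumps. It allows the constraint $r\ge0$ to bind and assumes no second-order condition. Since $a_\mu\ge a_0$, the bound \eqref{eq:cost} holds for every $\mu$ once it holds for $\mu=0$.

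\subsection{When the benchmark condition remains valid}

\begin{corollary}[A sharp margin for anticipation]\label{cor:uniform}
Assume \eqref{eq:entry}. If $\Lambda_0\ge\frac{3\sqrt3}4D$, the switch is discrete for every $\mu\in[0,B]$. The statement is false with any smaller constant.
\end{corollary}

A margin of about thirty percent in the benchmark inequality thus covers the entire range of anticipation. With a smaller margin, the effect of anticipation need not be monotone.

\paragraph{Two analytical examples.}
Jaag's example has $\alpha=3$, $q=24/25$, $\kappa=1$, $B=4$, $c_1=1$, and $c_2=1/10$. Here $\Lambda_0=160/11$, $D=73/25$, and \eqref{eq:cost} holds. For every $\mu\in[0,4]$ there is therefore exactly one jump, with exactly two optima.

Now take $\alpha=35$, $q=3/4$, $\kappa=9/4$, $B=c_1=2$, and $c_2=1/5$. Then $E=22$, $a_0=1$, $D=15/4$, and \eqref{eq:cost} holds. At $\mu=0$ we have $\Lambda_0=80/21>D$. At $\mu=1/20$ we have $a_\mu=2$ and $\Lambda_\mu=2809/824<D$. At $\mu=2$ we have $a_\mu>16$, and \eqref{eq:equiv} below gives $\Lambda_\mu>D$. As anticipation grows, the jump disappears and later returns.

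\subsection{Network exposure}

\begin{theorem}[A single network crossing]\label{thm:network}
Let $0\le\mu\le\min\{B,\alpha+1\}$ and $\eta>1$.
\begin{enumerate}
\item[(i)] If some optimum monitors at $q_1>q_E$, then every optimum monitors at every $q\in(q_1,1]$.
\item[(ii)] Suppose that \eqref{eq:entry} holds at $q_0<1$, that the switch there is discrete, and that $\eta=\eta^*(q_0,\mu)$. Then no optimum monitors for $q\in(q_E,q_0)$, and every optimum monitors for $q\in(q_0,1]$. Optimal precision stays bounded away from zero as $q\downarrow q_0$.
\end{enumerate}
The bound $\alpha+1$ is sharp. For every $\alpha>1$ and $\mu>\alpha+1$, there are admissible primitives, a cost $\eta>1$, and weights $q_1<q_2$ satisfying \eqref{eq:entry}, such that every optimum monitors at $q_1$ and none does at $q_2$.
\end{theorem}

At a given charge and accuracy, the amplitude is $2\alpha-r+(\mu y-\alpha-1)/q$. It can fall with exposure once $\mu>\alpha+1$, which explains the reversal. In Jaag's example $B=\alpha+1$, so the crossing is unique for all admissible $\mu$.

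\subsection{Equilibrium selection}\label{sec:selection}

\begin{proposition}[Robustness to selection]\label{prop:selection}
Assume \eqref{eq:entry} and let $0\le\mu\le B$.
\begin{enumerate}
\item[(i)] A policy with $r<E$ supports exactly one positive amplitude. If $\mu\le\kappa E$, every optimum with $a>0$ has $r<E$.
\item[(ii)] Restrict the regulator to a closed set $Z'\subset Z$ that contains a neighborhood in $Z$ of each point $(a,0)$ with $0<a\le E$. The restricted problem again has a unique monitoring threshold. Its switch is discrete if $\Lambda_\mu>D$ and, under \eqref{eq:cost}, only if $\Lambda_\mu>D$.
\end{enumerate}
\end{proposition}

Part (ii) applies to the restriction $r\le E$, under which a policy supports at most one positive amplitude whenever $r<E$, and also when $r=E$ by strict concavity of $f$. It applies as well to the weak-feedback restriction $\mu\tau\le q$.

\section{The Benchmark with Arbitrary Cost Convexity}\label{sec:bench}

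When $\mu=0$, the cost bound can be removed. Define $\gamma=c_2/(c_1a_0)$ and
\[
D_1=\sup_{a_0<a\le E}\frac{2\Psi(a)}{(a-a_0)^2},\qquad
D_2=\sup_{a_0<a<E}\Psi''(a).
\]
Neither number depends on $\kappa$ or $\eta$.

\begin{theorem}[Classification without anticipation]\label{thm:benchmark}
Assume \eqref{eq:entry} and $\mu=0$. If $\gamma\le1+\sqrt{7/3}$, then $\Lambda_0=D_1=D_2$. If $\gamma>1+\sqrt{7/3}$, then $\Lambda_0<D_1<D_2$. Moreover:
\begin{enumerate}
\item[(i)] If $D\ge D_2$, the optimum is unique and continuous in $\eta$.
\item[(ii)] If $D<D_2$, there is exactly one risk cost at which the optimum is not unique, and there are exactly two optima at that cost. If $D\le D_1$, this jump is the discrete switch at $\eta^*$. If $D>D_1$, the switch at $\eta^*$ is continuous, and the jump occurs at a lower risk cost between two policies that both monitor.
\end{enumerate}
Finally, $D_1/\Lambda_0\ge\gamma^{2/3}/12$ whenever $a_0<\gamma^{1/3}a_0\le E$.
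\end{theorem}

For $\gamma>1+\sqrt{7/3}$, the local test $\Lambda_0>D$ misses two kinds of jump. When $\Lambda_0\le D\le D_1$, monitoring starts at a positive scale although the test fails. When $D_1<D<D_2$, monitoring starts gradually and later expands abruptly. Both cases occur, because multiplying $(B,c_1,c_2)$ by a common factor scales $\Lambda_0$, $D_1$, and $D_2$ while leaving $D$, $a_0$, and $\gamma$ fixed. The last assertion shows that the local test can understate the true threshold by an arbitrarily large factor.

\section{Policy Implications and Model Scope}

Under \eqref{eq:entry} and \eqref{eq:cost}, one inequality decides whether the response to falling household risk should be gradual or should include a single large reform. That inequality must be evaluated at the actual level of anticipation, unless the margin in Corollary~\ref{cor:uniform} is available. With strongly convex monitoring costs, a smooth start of monitoring does not rule out a later jump.

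The results have limits. For $\mu>0$ and costs that violate \eqref{eq:cost}, we prove the exact criterion in Theorem~\ref{thm:main}(i) and the sufficiency of $\Lambda_\mu>D$, but we do not count the jumps. We do not classify the case $a_0\ge E$ with $\mu>0$. We keep the two-population network and do not treat the certification and audit institutions of \citet{jaag2026}.

\section{Conclusion}

The discrete switch between regulation and informed specialization is not confined to weak anticipation. When the monitoring threshold is feasible and costs are moderately convex, it has a closed-form necessary and sufficient condition at every admissible level of anticipation. Without anticipation, the jumps are classified for all cost parameters. Counting the jumps when positive anticipation is combined with strongly convex costs remains open.

\appendix

\section{Properties of Gaussian Accuracy}\label{app:f}

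We use the following result of \citet[Chapters~3 and~5]{bondesson1992}. Suppose a probability density on $(0,\infty)$ is a pointwise limit of functions $cx^{p-1}\prod_{j=1}^J(1+d_jx)^{-p_j}$ with positive parameters. Then it is a generalized gamma convolution: its Laplace transform is
\begin{equation}\label{eq:ggc}
\exp\Bigl\{-\delta v-\int\log(1+v/\sigma)\,U(d\sigma)\Bigr\}
\end{equation}
for some $\delta\ge0$ and some nonnegative measure $U$ on $(0,\infty)$.

\begin{lemma}\label{lem:f}
The function $f$ is smooth on $[0,\infty)$ and analytic on $(0,\infty)$. It is a strictly concave increasing bijection onto $[0,1)$, with $f'(0)=1$. Define
\[
M=-f''/f',\qquad s=vM,\qquad n=2+M'/M^2 .
\]
Then $M(0)=2$ and $n(0)=1/2$, and the following hold for $v>0$.
\begin{enumerate}
\item[(a)] $M'<0$, $s'>1/2$, $n'>0$, and $n>2-1/(2s^2)$.
\item[(b)] $M/2\ge1-3s/2$. If $s\le2$, then $n>3s/4$. If $s\le1$, then $vs'/s\ge(1-s)^2$.
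\item[(c)] At $y=f(v)$ we have $g''=M(g')^2$, $g'''=nM^2(g')^3$, $g''''>0$, and $Mg'y\ge e^s-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A Gaussian change of measure and symmetry give
\[
1-f(v)=e^{-v/2}\,\E\bigl[e^{\sqrt vN}\sech^2(\sqrt vN)\bigr]=e^{-v/2}\,\E\sech(\sqrt vN).
\]
Since $\sech x=\int_0^\infty\cos(ux)\sech(\pi u/2)\,du$, it follows that
\[
1-f(v)=\int_0^\infty e^{-v(1+u^2)/2}\sech(\pi u/2)\,du .
\]
This gives the stated regularity and shape. The moments of orders $0,2,4,6$ of $\sech(\pi u/2)\,du$ on $(0,\infty)$ are $1,1,5,61$. Hence $f'(0)=1$, $f''(0)=-2$, and $f'''(0)=10$, so $M(0)=2$, $M'(0)=-6$, and $n(0)=1/2$.

Differentiate, substitute $x=u^2/2$, and use $\cosh(\pi u/2)=\prod_{j\ge0}(1+u^2/(2j+1)^2)$. The factor with $j=0$ cancels, leaving
\[
e^{v/2}f'(v)=\int_0^\infty e^{-vx}(8x)^{-1/2}\prod_{j\ge1}\Bigl(1+\frac{2x}{(2j+1)^2}\Bigr)^{-1}dx .
\]
This is the Laplace transform of a probability density of Bondesson's type, so it has the form \eqref{eq:ggc}. It is asymptotic to $\sqrt{\pi/(8v)}$ as $v\to\infty$. Taking logarithms, dividing by $\log v$, and applying Fatou's lemma shows that $\delta=0$ and that $U$ has mass at most $1/2$. Therefore
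\[
M(v)=\frac12+\int\frac{U(d\sigma)}{\sigma+v},
\]
and $U\ne0$ because $M(0)=2$.

(a) The representation gives $M'<0$ and $s'=\frac12+\int\sigma(\sigma+v)^{-2}\,dU>\frac12$. By Cauchy--Schwarz, $2(M')^2\le(M-\frac12)M''<MM''$. Hence $n'=(MM''-2(M')^2)/M^3>0$. Also $(2-n)s^2=\int v^2(\sigma+v)^{-2}\,dU<\frac12$.

(b) We have $(1/M)'=2-n\le3/2$, so $1/M\le(1+3v)/2$. This is the first claim. The second follows from $n>1/2$ when $s\le2/3$. On $[2/3,2]$, the concave function $2-1/(2s^2)-3s/4$ equals $3/8$ at both ends, so (a) applies. For the third, if $s\le1/2$ then $vs'/s=1-(2-n)s\ge1-3s/2\ge(1-s)^2$. If $1/2\le s\le1$ then $vs'/s=s'/M>1/4\ge(1-s)^2$.

(c) Differentiating $g'=1/f'$ repeatedly gives the two formulas and
\[
g''''=M^2(g')^4\,[\,n'+nM(2n-1)\,]>0 .
\]
Since $M$ is decreasing, $f'(x)/f'(v)\ge e^{M(v)(v-x)}$ for $x\le v$. Integrating over $[0,v]$ gives $Mg'y\ge e^s-1$.
\end{proof}

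\section{Curvature of the Information Surplus}\label{app:curv}

\paragraph{The two branches.}
Assume \eqref{eq:entry} and put $J(a,y)=C(g(y)/a)$. For $a>0$ we have $I_{yy}<0$, $I_{ay}>0$, and $I\to-\infty$ as $y\to1$. The derivative
\[
I_y(a,0)=Ba-c_1/a-\kappa\lambda(E-a)
\]
is increasing in $a$, nonpositive at $a_0$, and positive at $E$. Its zero is $a_\mu$. So the maximizer $y^u(a)$ of $I(a,\cdot)$ on $[0,1)$ vanishes for $a\le a_\mu$. For $a>a_\mu$ it is positive and analytic, has a positive derivative, and is smooth up to $a_\mu$.

We call $\Psi^u(a)=I(a,y^u(a))$, for $a>a_\mu$, the \emph{free branch}. If $\mu>0$, we call $\Psi^c(a)=I(a,(a-E)/\lambda)$, for $E<a<E+\lambda$, the \emph{binding branch}. Above $a_\mu$, $\Psi$ equals $\Psi^u$ where $y^u$ is feasible and equals $\Psi^c$ elsewhere.

By analyticity there are finitely many \emph{contact points}, at which $y^u=(a-E)/\lambda$. They exceed $E$ because $y^u(E)>0$. Since $\Psi^c\le\Psi^u$ with equality at contact points, at each such point
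\begin{equation}\label{eq:contact}
(\Psi^c)'=(\Psi^u)',\qquad(\Psi^c)''\le(\Psi^u)''.
\end{equation}
Thus $\Psi$ is continuously differentiable and vanishes on $[0,a_\mu]$. At $(a_\mu,0)$ we have $I_{aa}=0$, $I_{ay}=b+c_1/a^2$, and $-I_{yy}=k+2c_1/a+c_2/a^2$. Hence $\Psi''(a_\mu+)=-I_{ay}^2/I_{yy}=\Lambda_\mu$.

\paragraph{The third derivative.}
Fix a point on either branch, with accuracy $y$ and slope $y'=dy/da>0$. Evaluate $M,s,n$ at $v=g(y)$, let $\tau=v/a$, and define
\begin{gather*}
T=Mg'ay',\qquad \rho=\frac{c_2}{MaC'(\tau)},\qquad z=\rho s=\frac{c_2\tau}{c_1+c_2\tau}\in(0,1),\\
t_1=T-s,\qquad t_2=\tfrac12T^2-t_1,\qquad t_3=\tfrac n6T^3-t_2 .
\end{gather*}
The third derivative of the branch equals the third derivative of $I$ along its tangent line. On the binding branch this is immediate. On the free branch, the terms containing $y''$ and $y'''$ are multiplied by $I_{ay}+I_{yy}y'=0$ and $I_y=0$, respectively. Since $I+J$ is quadratic, only $J$ contributes.

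On the line $(a(1+\epsilon),\,y+\epsilon ay')$, Lemma~\ref{lem:f}(c) shows that precision satisfies
\begin{align*}
Ma\,\tau(\epsilon)&=\frac{s+T\epsilon+\frac12T^2\epsilon^2+\frac n6T^3\epsilon^3}{1+\epsilon}+O(\epsilon^4)\\
&=s+t_1\epsilon+t_2\epsilon^2+t_3\epsilon^3+O(\epsilon^4).
\end{align*}
Substituting into the quadratic $C$, the third derivative of either branch is
\begin{equation}\label{eq:R}
-\frac{6C'(\tau)}{Ma^4}\,R,\qquad
R=t_3+\rho t_1t_2=\tfrac n6T^3+t_2(\rho t_1-1).
\end{equation}

\paragraph{Identities on the free branch.}
Let $u=J_y/a>0$ and $\ell=ky'/u\ge0$. Direct differentiation gives
\[
J_{ay}=-u(1+z),\qquad J_{yy}y'=u(1+\rho)T,\qquad J_{aa}=(2+z)uy's/T .
\]
The first-order condition is $u=b-(h+ky)/a$. Differentiating $I_y=0$ gives
\[
b-ky'=J_{ay}+J_{yy}y'=u(T+\rho t_1-1).
\]
Subtracting the first equation from the second,
\begin{equation}\label{eq:Omega}
u\Omega=\frac{h+k(y-ay')}a,\qquad\text{where }\Omega=T+\rho t_1-2 .
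\end{equation}
Also $(\Psi^u)''=(k+J_{yy})(y')^2-J_{aa}$, which becomes
\begin{equation}\label{eq:second}
(\Psi^u)''=\frac{uy'}T\bigl[\ell T+T^2-2s+\rho t_1(T+s)\bigr].
\end{equation}

Put $\bar\rho=\frac12+\frac1{\sqrt3}$ and $T_*=3-\sqrt3$. Expanding both sides verifies that
\begin{equation}\label{eq:square}
\tfrac1{12}T^3-(T-\tfrac12T^2)(\bar\rho T-1)=T(1-T/T_*)^2 .
\end{equation}

\begin{lemma}\label{lem:sign}
\begin{enumerate}
\item[(a)] If $t_2<0$ and $c_2\le2\bar\rho c_1a$, then $R>0$ on either branch.
\item[(b)] If $t_2\ge0$, then $R>0$ on the binding branch, and at every point of the free branch where $(\Psi^u)''\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequality $t_2<0$ implies $T<2$, $t_1>0$, and $0<-t_2<T-T^2/2$. Since $1/\rho=Mc_1a/c_2+s$, Lemma~\ref{lem:f}(b) and $\bar\rho>1$ give
\[
\bar\rho/\rho\ge M/2+\bar\rho s\ge1-s/2>1-s/T=t_1/T .
\]
So $\rho t_1<\bar\rho T$. If $\rho t_1\le1$, then $R\ge nT^3/6>0$. Otherwise $R$ exceeds the left side of \eqref{eq:square}, which is nonnegative.

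(b) For fixed $v$, $t_3$ is nondecreasing in $T$, because its derivative is $nT^2/2-T+1\ge(1-T/2)^2$. Let $T_0=Mg'y$, so that $T/T_0=ay'/y$ and $T_0\ge e^s-1>s$.

\emph{Case 1: $ay'\ge y$.} This includes the whole binding branch, where $ay'=a/\lambda>y$. We have $T\ge T_0>s$, so $t_1>0$ and $R\ge t_3$. It suffices to show that $t_3>0$ at $T=T_0$. For that slope,
\[
a\tau(\epsilon)=\frac{g(y(1+\epsilon))}{1+\epsilon}=y\int_0^1g'\bigl(xy(1+\epsilon)\bigr)\,dx .
\]
Its third derivative in $\epsilon$ is positive because $g''''>0$.

In the remaining cases $ay'<y$. The point then lies on the free branch, and $\Omega\ge0$ by \eqref{eq:Omega}.

\emph{Case 2: $T\le2$.} Here $\rho t_1\ge2-T\ge0$. Hence $s\le T\le2$ and $R\ge nT^3/6-(T-1)t_2$. This is positive if $T\le1$. If $T>1$, the bound $n>3s/4$ gives
\[
R>\tfrac18sT^3-(T-1)(s-T+\tfrac12T^2).
\]
The right side is affine in $s$. It equals $T(T-1)(2-T)/2\ge0$ at $s=0$ and $(2-T)^3/4\ge0$ at $s=2$. So $R>0$.

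\emph{Case 3: $T>2$ and $T\ge s$.} Again $R\ge t_3$, and we may lower $T$ to $\max\{2,s\}$. If $s\le2$, the resulting value is $4n/3-s>0$. If $s>2$, it is $s^2(ns-3)/6$, which is positive because $n>15/8$ by Lemma~\ref{lem:f}(a).

\emph{Case 4: $2<T<s$.} Put $X=1-\rho t_1>1$, so that $\Omega=T-1-X$. As $s>2$, we have $T_0\ge e^s-1>3s>3T$. Then \eqref{eq:Omega} gives $\Omega\ge\ell(T_0/T-1)\ge2\ell$. By \eqref{eq:second}, the hypothesis $(\Psi^u)''\ge0$ yields
\[
(1+X)(s-T)\le T(T+\ell-2X)\le\tfrac12T(3T-5X-1).
\]
Since $s>T$ and $1+X>2$, it follows that $s-T<T(3T-5X)/4$. Hence $t_2=T^2/2+s-T<\frac54T(T-X)$. Using $n>15/8$,
\[
R=\tfrac n6T^3-Xt_2>\tfrac5{16}T^3-\tfrac54XT(T-X)=\tfrac5{16}T(T-2X)^2\ge0.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}}\label{app:main}

\paragraph{The threshold.}
The set $Z$ is closed, $a$ is bounded on it, and $\calF\to-\infty$ as $\tau\to\infty$. So optima exist and depend upper hemicontinuously on $\theta$. In particular, the optimum is continuous wherever it is unique.

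Put $\Phi(a)=\Psi(a)-Da^2/2$. Optimal amplitudes maximize $\theta a+\Phi(a)$. Each determines a unique precision, which is positive exactly when $a>a_\mu$. If $a$ and $a'$ are optimal at $\theta<\theta'$, adding the two optimality inequalities gives $a\le a'$.

For very negative $\theta$ no optimum monitors, since $\Phi$ is bounded above. For $\theta>Da_\mu$ the objective has a positive derivative on $[0,a_\mu]$, so every optimum monitors. There is therefore a unique separating value $\theta^*\le Da_\mu$, and
\[
\eta^*=DE+1-\theta^*\ge1+D(E-a_\mu)>1 .
\]
By upper hemicontinuity, at $\theta^*$ there is an optimum with $a\le a_\mu$ and an optimum with $a\ge a_\mu$.

\paragraph{Part (i).}
Suppose no optimum at $\theta^*$ monitors. Then $a_\mu$ is optimal. It is the only optimum, by strict concavity on $[0,a_\mu]$, and the first-order condition gives $\theta^*=Da_\mu$. At $\theta=Da_\mu$ the objective equals $\Psi(a)-\frac D2(a-a_\mu)^2$ plus a constant. So $\Psi(a)<\frac D2(a-a_\mu)^2$ for all feasible $a>a_\mu$.

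Conversely, if that strict inequality holds, $a_\mu$ is the only optimum at $\theta=Da_\mu$. By monotonicity, no optimum monitors at $\theta^*\le Da_\mu$. The final claim follows from $\Psi(a)=\frac12\Lambda_\mu(a-a_\mu)^2+o((a-a_\mu)^2)$ as $a\downarrow a_\mu$.

\paragraph{Part (ii).}
Condition \eqref{eq:cost} gives $c_2\le2\bar\rho c_1a$ for all $a\ge a_\mu$. By Lemma~\ref{lem:sign} and \eqref{eq:R}, $(\Psi^c)'''<0$ everywhere, and $(\Psi^u)'''<0$ wherever $(\Psi^u)''\ge0$. Hence there is $a_1\in[a_\mu,\infty]$ such that
\[
(\Psi^u)''>D\ \text{ on }(a_\mu,a_1),\qquad(\Psi^u)''<D\ \text{ on }(a_1,\infty),
\]
and $a_1=a_\mu$ exactly when $\Lambda_\mu\le D$. Each maximal interval on which $y^u$ is infeasible begins at a contact point. If that point exceeds $a_1$, then \eqref{eq:contact} and $(\Psi^c)'''<0$ give $\Psi''<D$ on the whole interval.

If $\Lambda_\mu\le D$, it follows that $\Phi''<0$ except at finitely many points. As $\Phi$ is continuously differentiable, it is strictly concave. The optimum is then always unique, and the switch is continuous.

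Let $\Lambda_\mu>D$. Let $a_2>a_\mu$ be the largest point of $[a_\mu,a_1]$ at which $y^u$ is feasible. On $[a_\mu,a_2]$, $\Phi$ lies weakly below the strictly convex function $\Psi^u-Da^2/2$ and agrees with it at both ends. So no point of $(a_\mu,a_2)$ is optimal for any $\theta$.

To the right of $a_2$, every free interval lies in $[a_1,\infty)$, and every binding interval begins either at $a_2$ or beyond $a_1$. On a binding interval that begins at $a_2$, $\Phi''$ is strictly decreasing. On all the other intervals it is negative. So there is $a_3\ge a_2$ such that $\Phi$ is strictly convex on $[a_2,a_3]$ and strictly concave on $\mathcal A\cap[a_3,\infty)$.

No point of $[a_2,a_3)$ is optimal: it would be stationary, and strict convexity would give an improvement to its right. The same argument excludes $a_\mu$. All optimal amplitudes therefore lie in $[0,a_\mu)$ or in $\mathcal A\cap[a_3,\infty)$, and each set contains at most one. For $\theta\ne\theta^*$ only one of the sets contains an optimum. For $\theta=\theta^*$ both do, by part (i).

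\paragraph{Part (iii).}
Fix $c_2>2\bar\rho$, $c_1=1$, $q=3/4$, and a small $\lambda>0$. Define $\kappa$ by the linear equation
\[
\tfrac32+\kappa=\tfrac14T_*^2(\kappa\lambda^2+2+c_2).
\]
Since $\frac14T_*^2(2+2\bar\rho)>1.66$, the solution tends to a positive limit as $\lambda\downarrow0$. With $k=\kappa\lambda^2$, set
\[
b=\tfrac12T_*(k+2+c_2)-1>1.6,\quad B=b-\kappa\lambda,\quad E=\frac{b-1}{\kappa\lambda},\quad\alpha=\frac{3E+4}2 .
\]
For small $\lambda$ these primitives are admissible, with $\mu=3\lambda/4<B$ and $a_0<a_\mu=1<E$.

At $a_\mu$ we have $s=0$, $n=1/2$, $\rho=c_2/2>\bar\rho$, and $T=2(b+1)/(k+2+c_2)=T_*$. Also $\Lambda_\mu=\frac14T_*^2(k+2+c_2)=D$. By \eqref{eq:R} and \eqref{eq:square},
\[
R=-(\rho-\bar\rho)\,T_*\bigl(T_*-\tfrac12T_*^2\bigr)<0 .
\]
So $\Psi''>D$ just above $a_\mu$. By part (i) the switch is discrete, although $\Lambda_\mu=D$.\qed

\paragraph{Corollary~\ref{cor:uniform}.}
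Expanding \eqref{eq:Lambda} and using $q\lambda=\mu$ shows that $\Lambda_\mu>D$ is equivalent to
\begin{equation}\label{eq:equiv}
\Bigl(Ba_\mu+\frac{c_1}{a_\mu}\Bigr)^2+2\kappa\lambda\bigl[c_1+(B-\mu)a_\mu^2\bigr]>D(2c_1a_\mu+c_2).
\end{equation}
Let $x=a_\mu/a_0\ge1$. Since $\Lambda_0=4Bc_1/(2c_1a_0+c_2)$,
\[
\frac{(Ba_\mu+c_1/a_\mu)^2}{2c_1a_\mu+c_2}\ge\Lambda_0\frac{(x+1/x)^2}{4x}\ge\frac4{3\sqrt3}\Lambda_0\ge D,
\]
where the middle expression is minimized at $x=\sqrt3$. For $0<\mu\le B$ the second term of \eqref{eq:equiv} is positive, so \eqref{eq:equiv} holds. For $\mu=0$ we have $\Lambda_0>D$ directly.

For sharpness, fix $1<\sigma<3\sqrt3/4$. Take $q=3/4$, $B=c_1=2$, and a small $c_2$, and choose $\kappa>0$ so that $\Lambda_0=16/(4+c_2)=\sigma D$. Let $\alpha\to\infty$, so that $E\to\infty$, and choose $\lambda$ by $\kappa\lambda(E-\sqrt3)=4/\sqrt3$. Then $a_\mu=\sqrt3$, $\lambda\to0$, and
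\[
\Lambda_\mu\to\frac{64}{3(4\sqrt3+c_2)}.
\]
As $c_2\downarrow0$, this limit tends to $16/(3\sqrt3)$ while $D\to4/\sigma>16/(3\sqrt3)$. For small $c_2$ and large $\alpha$, Theorem~\ref{thm:main}(ii) therefore shows that there is no jump.\qed

\section{Proofs for Network Exposure and Equilibrium Selection}

\paragraph{Two facts about optima that monitor.}
Such an optimum has $a>0$. If also $r>0$, then $a$ can be varied in both directions at fixed $y$. The first-order condition is
\begin{equation}\label{eq:foc}
\kappa r=\eta-1-2qE+2qa-By-\tau C'(\tau)/a .
\end{equation}
Substituting it into \eqref{eq:F} gives $\calF=qa^2-\kappa ra-\tau C'(\tau)-C(\tau)-\kappa r^2/2$. The policy $(0,0)$ yields $-\kappa E^2/2$. Hence, at an optimum that monitors,
\begin{equation}\label{eq:large}
r\ge E\quad\Longrightarrow\quad\kappa r<qa .
\end{equation}

\paragraph{Theorem~\ref{thm:network}: the basic comparison.}
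Write $r=2\alpha-a-A$, where $A=(\alpha+1-\mu y)/q>0$. At fixed $(a,\tau)$ the charge increases with $q$, so a feasible policy stays feasible when $q$ rises. Moreover,
\[
\partial_q\calF=4\alpha a-a^2-\kappa rA/q .
\]
Since $\eta>1$, the best policy without monitoring is $p_N=(a_N,0)$ with $a_N=\max\{0,\theta/D\}<E$. Its value $V_N(q)=-\kappa E^2/2+\max\{0,\theta\}^2/(2D)$ has derivative $\partial_q\calF(p_N)$. We claim that every optimum $p_H$ that monitors satisfies
\begin{equation}\label{eq:cross}
\partial_q\calF(p_H)>\partial_q\calF(p_N).
\end{equation}

Put $\Delta a=a_H-a_N$ and $\Delta r=r_H-r_N$. If $r_H=0$, then $a_H\ge E>a_N$. If $r_H>0$, then \eqref{eq:foc} reads $Da_H=\theta+by+\tau C'(\tau)/a_H$, so $a_H>a_N$ again. Thus $\Delta a>0$.

Next we show that $\kappa\Delta r<2q\Delta a$. This is clear if $\Delta r\le0$. If $\Delta r>0$ and $a_N>0$, subtract $\kappa r_N=\eta-1-2qE+2qa_N$ from \eqref{eq:foc}. If $\Delta r>0$ and $a_N=0$, then $r_H>E$ and \eqref{eq:large} applies.

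Finally, $A_H\le A_N$ and $4\alpha-a_H-a_N=A_H+A_N+r_H+r_N\ge2A_H$. The difference in \eqref{eq:cross} is therefore
\[
\Delta a\,(4\alpha-a_H-a_N)-\frac\kappa q(r_HA_H-r_NA_N)\ge\frac{A_H}q(2q\Delta a-\kappa\Delta r)>0 .
\]

\paragraph{Theorem~\ref{thm:network}: parts (i) and (ii).}
Let $V(q)$ be maximal welfare and $G=V-V_N\ge0$. The function $G$ is upper semicontinuous, and $G(q)>0$ exactly when all optima at $q$ monitor. If some optimum monitors at $q$, then \eqref{eq:cross} and its continued feasibility give $G(q')>G(q)$ for all $q'$ slightly above $q$.

Suppose some optimum monitors at $q_1$, but $G(q_2)=0$ for some $q_2>q_1$. Then $G$ attains a positive maximum on $[q_1,q_2]$ at a point below $q_2$. This contradicts the preceding paragraph and proves (i).

In (ii), both regimes are optimal at $q_0$, so (i) gives the two regime statements. Suppose optima $p_j$ at weights $q_j\downarrow q_0$ have $\tau_j\to0$. Since $V(q_j)\ge\calF(p_H;q_j)\to V(q_0)$, every limit point of $p_j$ is optimal at $q_0$. Hence $p_j\to p_N$. As $r_N>0$, the policy $p_j$ is feasible at $q_0$ for large $j$. Consequently
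\[
\partial_q\calF(p_H)+o(1)\le\frac{V(q_j)-V(q_0)}{q_j-q_0}\le\partial_q\calF(p_N)+o(1),
\]
which contradicts \eqref{eq:cross}.

\paragraph{Theorem~\ref{thm:network}: sharpness.}
Fix $\mu>\alpha+1$, $\kappa>0$, and $q_E<q_1<q_2<1$. Let $c_1=c_2=B\epsilon$ and $\widehat C(\tau)=\tau+\tau^2/2$. The largest feasible amplitude at accuracy $y$ is $\bar a=2\alpha+(\mu y-\alpha-1)/q$. Define
\[
Q(q)=\max_{0\le y<1}\Bigl\{y-\frac\epsilon{\bar a}\,\widehat C\bigl(g(y)/\bar a\bigr)\Bigr\}.
\]
This is also the maximum of $y-\epsilon\widehat C(\tau)/a$ over feasible policies with $a>0$.

Choose $\epsilon$ so small that $a_0=\sqrt\epsilon<E(q_1)$ and $Q(q_2)>(\alpha+1)/\mu$. A maximizer for $Q(q_2)$ then has $\mu y>\alpha+1$, so its $\bar a$ is larger at $q_1$ than at $q_2$. Hence $Q(q_1)>Q(q_2)$. Choose $\bar Q$ strictly between these values, set $\eta=B\bar Q$, and let $B\to\infty$. Uniformly over feasible policies,
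\[
\calF=B\bigl[a(y-\bar Q)-\epsilon\widehat C(\tau)\bigr]+O(1).
\]
At $q_1$, maximal welfare tends to infinity while $V_N$ stays bounded, so every optimum monitors. At $q_2$, an optimum that monitors would have $a>a_0$. Its welfare would be at most $-Ba_0(\bar Q-Q(q_2))+O(1)$, which is eventually below that of $(0,0)$.\qed

\paragraph{Proposition~\ref{prop:selection}.}
(i) The function $a\mapsto a-\lambda f(a\tau)$ is convex, vanishes at zero, and tends to infinity. It therefore takes the value $E-r>0$ exactly once. If an optimum has $a>0$ and $r\ge E$, then $a\le\lambda y$, so it monitors. By \eqref{eq:large}, $\kappa E\le\kappa r<qa<\mu$.

(ii) The set $Z'$ contains all feasible policies without monitoring. If $a_\mu<a\le E$, the policy $(a,0)$ is improved within $Z'$ by a small positive precision. So an optimum on $Z'$ again monitors exactly when $a>a_\mu$. Near $a_\mu$ the restricted surplus equals $\Psi$. The threshold argument and the proof of part (i) in Appendix~\ref{app:main} now apply without change, and show that $\Lambda_\mu>D$ is sufficient. If \eqref{eq:cost} holds and $\Lambda_\mu\le D$, then $(a_\mu,0)$ is the only optimum on $Z$ at $\theta=Da_\mu$. It is then the only optimum on $Z'$, so the switch is continuous.\qed

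\section{Proof of Theorem~\ref{thm:benchmark}}

\paragraph{The curvature has one peak.}
Let $\mu=0$ and consider the free branch on $(a_0,\infty)$. Here $h=k=\ell=0$, so $\Omega=0$ by \eqref{eq:Omega}. Thus
\[
\rho t_1=2-T,\qquad T=\frac{s(2+z)}{s+z},\qquad\xi:=\frac{t_1}T=\frac{2-s}{2+z},\qquad R=\tfrac n6T^3+(1-T)t_2 .
\]
By \eqref{eq:second}, $(\Psi^u)''=uy'(2-s)$. The first-order condition $Ba^3f'(v)=c_1a+c_2v$ shows that the increasing function $v(a)$ is unbounded. So there is a point $a_Z$ with $s=2$, and $(\Psi^u)''$ is positive before it and negative after it.

Consider $(a_0,a_Z)$, and let a dot denote $v\,d/dv$. We have $\dot a/a=s/T$. Hence $\dot\tau/\tau=\xi>0$ and $\dot z=z(1-z)\xi>0$, so $\dot\xi<0$. Logarithmic differentiation of $T$ gives
\[
\frac{\dot T}T=\frac z{s+z}\Bigl[\frac{\dot s}s-(1-z)\xi^2\Bigr].
\]
If $T<1$, then $0<\xi=1-s/T<1-s$, and Lemma~\ref{lem:f}(b) gives $\dot T>0$.

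Let $\mathcal O$ be the subset of $(a_0,a_Z)$ where $T<1$ and $t_2<0$. Off $\mathcal O$ we have $R>0$. This follows from Lemma~\ref{lem:sign}(b) if $t_2\ge0$, and from the formula for $R$ if $t_2<0$ and $T\ge1$. On $\mathcal O$,
\[
\frac R{T^3}=\frac n6-(1-T)\Bigl(\xi-\frac T2\Bigr)\frac1{T^2}.
\]
The three factors in the last term are positive and decreasing, and $n'>0$. So $R/T^3$ has a positive derivative on $\mathcal O$. Every zero of $R$ is therefore an upward crossing, and there is at most one. Also $R>0$ near $a_Z$, where $T\to2$.

At $a_0$ we have $s=0$, $n=1/2$, and $T=4/(2+\gamma)\in(0,2)$. Hence
\[
R(a_0)=\tfrac1{12}T(-5T^2+18T-12).
\]
This is negative exactly when $T<(9-\sqrt{21})/5$, that is, when $\gamma>1+\sqrt{7/3}$. If $R(a_0)=0$, the points just above $a_0$ belong to $\mathcal O$, so $R>0$ there.

By \eqref{eq:R}, $(\Psi^u)''$ is thus strictly decreasing on $(a_0,a_Z)$ when $\gamma\le1+\sqrt{7/3}$. Otherwise it strictly increases to a single peak and then strictly decreases on that interval.

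\paragraph{The thresholds.}
The ratio $2\Psi(a)/(a-a_0)^2$ is the average of $\Psi''(x)$ over $(a_0,a)$ with weight $2(a-x)/(a-a_0)^2$. It tends to $\Lambda_0$ as $a\downarrow a_0$. In the decreasing case this gives $\Lambda_0=D_1=D_2$. In the other case the ratio exceeds $\Lambda_0$ near $a_0$, so its supremum $D_1>\Lambda_0$ is attained. Since $\Psi''$ is not constant on any interval $(a_0,a)$, we have $D_1<D_2$.

\paragraph{The optima.}
If $D\ge D_2$, then $\Phi$ is strictly concave, which proves (i). If $D<D_2$, the subset of $(a_0,E)$ where $\Psi''>D$ is an interval $(a',a'')$. It contains no optimum, and $\Phi$ is strictly concave on $[0,a']$ and on $[a'',E]$.

The optimum lies in the first of these intervals for very negative $\theta$. It equals $E$ for $\theta\ge DE$, because $\Psi$ is nondecreasing. By monotonicity and upper hemicontinuity, there is exactly one $\theta<DE$ at which both intervals contain an optimum. At every other $\theta$ the optimum is unique.

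Given $D<D_2$, Theorem~\ref{thm:main}(i) shows that the switch is discrete exactly when $D\le D_1$. In that case the tie occurs at $\eta^*$. If $D>D_1$, the optimum is unique for all $\eta\ge\eta^*$. The tie then occurs below $\eta^*$, where every optimum monitors.

\paragraph{The lower bound.}
Since $-f''=Mf'\le2$, we have $f(v)\ge v-v^2$. Maximizing the resulting quadratic in $\tau$ gives, for $a_0<a\le E$,
\[
\frac{2\Psi(a)}{(a-a_0)^2}\ge\frac{B^2(a+a_0)^2}{2Ba^3+c_2}.
\]
At $a=\gamma^{1/3}a_0$ the right side equals $B(1+\gamma^{1/3})^2/(3\gamma a_0)$. Dividing by $\Lambda_0=4B/((2+\gamma)a_0)$ gives $D_1/\Lambda_0\ge\gamma^{2/3}/12$.\qed

\end{document}
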